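\documentclass[10pt, leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ff}{\mathbb{F}}
\newcommand{\Lf}{\mathbb{L}}
\newcommand{\Pf}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[A short proof for reflected BSVIEs]{A short proof of existence and uniqueness for a class of Reflected Backward Stochastic Volterra Integral Equations}
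\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the existence, uniqueness and optimal stopping representation theorem of Agram and Djehiche for one-dimensional reflected backward stochastic Volterra integral equations. The assumptions are theirs: a Brownian filtration, a Lipschitz driver, a continuous lower obstacle, and square integrable data which are H\"older continuous in the first time variable. One conditional inequality gives a contraction on the whole time interval, the continuity of the solution and its uniqueness. We impose the reflection conditions on the accompanying two-parameter process, as the original proof does. Two examples show that this is needed: with the diagonal condition displayed in the original preprint, both uniqueness and the representation fail.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

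Backward stochastic Volterra integral equations (BSVIEs) describe values computed from a running reward and a terminal reward which depend on the date of evaluation. For this reason they take the place of backward stochastic differential equations (BSDEs) in time-inconsistent problems of control, stopping and risk measurement.

Their study goes back to Lin \cite{lin} and Yong \cite{Yong1,Yong3}, while reflected BSDEs are due to El Karoui {\it et al.} \cite{elkaroui}. Agram and Djehiche \cite{AD} combined the two theories in the equation
\[
Y(t)=\xi(t)+\int_{t}^{T}f(t,s,Y(s),Z(t,s))ds+\int_t^TK(t,ds)-\int_{t}^{T} Z(t,s)dW(s),
\]
where $K$ keeps the solution above an obstacle $L$. Their main result, \cite[Theorem 4]{AD}, concerns Lipschitz drivers and data which are H\"older continuous in $t$. It gives a unique solution with $Y$ continuous and $K$ jointly continuous, and identifies $Y(t)$ with the value of an optimal stopping problem. A numerical treatment is given by Agram and Pucci \cite{AP}.

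The proof in \cite{AD} is the only one we know. It has three stages. First, the Volterra equation with a driver free of $(Y,Z)$ is solved, by means of Snell envelope estimates, a priori bounds and three applications of Kolmogorov's criterion. Next, a contraction in $(Y,Z)$ is obtained on a short time interval. Finally, the local solutions are pasted together through auxiliary reflected BSDEs.

The aim of this note is to replace these stages by one inequality, \eqref{key} below, which compares two standard reflected BSDEs with given drivers. We take the driver itself as the unknown and regard it as a continuous curve $t\mapsto g(t,\cdot)$ of square integrable processes. Applied to two curves, the inequality gives a contraction on all of $[0,T]$. Applied to two points of the fixed curve, it gives the hypothesis of Kolmogorov's criterion for the whole triple at once. Applied to two solutions, it gives uniqueness. No local solutions, pasting, a priori bounds or estimates of Snell envelopes are needed. From the theory of reflected BSDEs we quote only the case of a given driver, which is also the starting point of \cite{AD}.

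Proving path continuity after the fixed point has been found also closes a gap. The continuity argument of \cite{AD} needs a driver which is H\"older continuous in $t$, and the frozen drivers $f(t,s,U(s),V(t,s))$ to which it is then applied need not be so.

One point of the statement has to be corrected. The proof in \cite{AD} constructs solutions, and proves them unique, under reflection conditions on an accompanying process $\tY(t,u)$. These are labelled (e) and (f) there. The definition in \cite{AD} displays instead a condition (c2) which involves $\tY$ only through its diagonal $Y$, and with that definition the theorem is false. We therefore define solutions through (e) and (f). The assumptions on the data and all the other assertions are kept.

The tools are known. The accompanying reflected BSDEs and the use of Kolmogorov's criterion are taken from \cite{AD}, which builds on \cite{lin} and on Wang and Zhang \cite{WZ}. Inequality \eqref{key} is the conditional form of the computation behind the Picard iteration in \cite[Section 5]{elkaroui}, and a version in expectation serves in the comparison theorem of \cite{AD}. For BSVIEs without reflection, exponential weights are used to avoid pasting in Shi and Wang \cite{SW} and in Fan, Wang and Yong \cite{FWY}, and families of BSDEs which depend continuously on $t$ appear in Wang \cite{W}, Hamaguchi \cite{H} and Hern\'andez and Possama\"i \cite{HP}. For BSDEs, a fixed point in the finite variation part rather than in $(Y,Z)$ is used by Liang, Lyons and Qian \cite{LLQ}. Our contribution is the arrangement which reduces the reflected theorem, including the joint continuity of $K$, to \eqref{key}.

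Section \ref{F} contains the definition of a solution and the assumptions. The theorem is stated and proved in Section \ref{EU}. Section \ref{SK}, which the proof does not use, discusses condition (c2).

\subsection*{Notation and preliminaries}
Throughout, $W$ is a one-dimensional Brownian motion on a complete probability space $(\Omega,\F,\Pf)$, $\Ff=(\F_t)_{0\le t\le T}$ is its augmented filtration and $\cP$ is the progressive $\sigma$-field. We write $\E_u:=\E[\,\cdot\,|\F_u]$. The letter $C$ stands for constants depending only on $T$ and on the constants in the assumptions. We use the following spaces.

\begin{itemize}
\item $\cS^2$ consists of the continuous adapted processes $y$ with $\E[\sup_u|y(u)|^2]<\infty$.
\item $\hH^2$ consists of the progressive processes $v$ with $\E\int_0^T|v(s)|^2ds<\infty$, identified when they agree $ds\otimes d\Pf$-a.e.
\item $\Lf^2$ consists of the $\B([0,T])\otimes\cP$-measurable $Z$ with $Z(t,\cdot)\in\hH^2$ for a.e.\ $t$ and $\E\int_0^T\int_t^T|Z(t,s)|^2ds\,dt<\infty$.
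\item $\cK^2$ consists of the jointly continuous $K$ on $[0,T]^2$ such that each $K(t,\cdot)$ is adapted and nondecreasing, $K(t,0)=0$ and $\E\int_0^TK(t,T)^2dt<\infty$.
\end{itemize}

Besides the inequalities of Doob and of Burkholder, Davis and Gundy, we need two classical facts.

\medskip\noindent
{\it Kolmogorov's criterion} \cite[Theorem I.2.1]{RY}. Let $(X(t))_{0\le t\le T}$ take values in a separable Banach space and satisfy $\E\|X(t)-X(t')\|^{\beta}\le c|t-t'|^{\gamma}$, with $\beta,\gamma>1$. Then $X$ has a continuous modification, for which $\E[\sup_t\|X(t)-X(0)\|^\beta]<\infty$.

\medskip\noindent
{\it The Garsia--Neveu inequality} \cite[Chapter VI]{DM}. Let $A(u)=\int_0^ua(s)ds$ with $a\ge0$ progressive and $A(T)<\infty$. Let $\Theta\ge 0$ be a random variable such that $\E_u[A(T)-A(u)]\le\E_u[\Theta]$ for every $u$. Then $\E[A(T)^p]\le p^p\,\E[\Theta^p]$ for every $p>1$.

Here is the usual proof of the latter. Put $B:=A\wedge n$. Since $B^{p-1}$ is adapted and absolutely continuous, and $B(T)-B(u)\le A(T)-A(u)$, Fubini's theorem gives
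\[
\E[B(T)^p]=p\,\E\int_0^T\big(B(T)-B(u)\big)\,dB^{p-1}(u)\le p\,\E[\Theta B(T)^{p-1}].
\]
Apply H\"older's inequality and let $n\to\infty$.

\section{Formulation of the problem}\label{F}
Given $(f,\xi,L)$, we look for $(Y,Z,K)$ such that, for each $t\in[0,T]$, a.s.,
\begin{equation}\label{eq}
Y(t)=\xi(t)+\int_{t}^{T}f(t,s,Y(s),Z(t,s))ds+\int_t^TK(t,ds)-\int_{t}^{T} Z(t,s)dW(s).
\end{equation}
The {\it accompanying process} of such a triple is defined for $t\le u\le T$ by
\begin{equation}\label{acc}
\tY(t,u):=\xi(t)+\int_{u}^{T}f(t,s,Y(s),Z(t,s))ds+\int_u^TK(t,ds)-\int_{u}^{T} Z(t,s)dW(s).
\end{equation}
We require that
\begin{itemize}
\item[(a)] $Y\in\hH^2$ has continuous paths and $Z\in\Lf^2$;
\item[(b)] $Y(t)\ge L(t)$ for $0\le t\le T$, a.s.;
\item[(c1)] $K\in\cK^2$;
\item[(S)] for each $t\in[0,T]$, a.s.,
\[
\tY(t,\cdot)\ge L\ \text{ on }[t,T]\qquad\text{and}\qquad\int_t^T\big(\tY(t,u)-L(u)\big)K(t,du)=0.
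\]
\end{itemize}
Subtracting \eqref{eq} from \eqref{acc} shows that $\tY(t,\cdot)$ is adapted and that $\tY(t,t)=Y(t)$.

\begin{definition}\label{def}
A solution of the reflected BSVIE with data $(f,\xi,L)$ is a triple $(Y,Z,K)$ satisfying \eqref{eq}, {\rm (a), (b), (c1)} and {\rm (S)}. Two solutions are identified if they have the same $Y$ and the same increments $K(t,u)-K(t,t)$, $t\le u$, up to indistinguishability, and the same $Z(t,s)$ for $dt\otimes ds\otimes d\Pf$-a.e.\ $(t,s,\omega)$ with $t\le s$.
\end{definition}

\begin{remark}
Conditions {\rm (a), (b), (c1)} are those of \cite{AD}. Condition {\rm (S)} is the pair {\rm (e), (f)} from the proof of \cite[Proposition 6]{AD}, on $[t,T]$. The identification only discards values of $Z$ and $K$ which do not enter the equation.
\end{remark}

\subsection{Assumptions on the data}
These are the assumptions of \cite{AD}.
\begin{itemize}
\item[(A1)] $\xi$ is $\B([0,T])\otimes\F_T$-measurable and $\sup_t\E|\xi(t)|^2<\infty$.
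\item[(A2)] The real-valued process $f(t,\cdot,y,z)$ is progressive for each $(t,y,z)$. There are constants $c_f,c_1,c_2>0$, $\alpha\in(0,1/2]$ and $\beta>1/\alpha$ for which the following hold.
\begin{itemize}
\item[(A2-a)] $\sup_t\E\big[(\int_t^T|f(t,s,0,0)|ds)^2\big]<\infty$.
\item[(A2-b)] A.s., for all values of the arguments,
\[
|f(t,s,y,z)-f(t,s,y',z')|\le c_f(|y-y'|+|z-z'|).
\]
\item[(A2-c)] A.s., for all $y,z$ and all $t,t'\le s$,
\[
|f(t,s,y,z)-f(t',s,y,z)|\le c_1|t-t'|^\alpha.
\]
In addition, $\E|\xi(t)-\xi(t')|^\beta\le c_2|t-t'|^{\alpha\beta}$ for all $t,t'$, and \\ $\E\big[(\int_0^T|f(0,s,0,0)|^2ds)^{\beta/2}\big]<\infty$.
\end{itemize}
\item[(A3)] $L$ is continuous and adapted, $\E[\sup_uL^+(u)^2]<\infty$, and $L(T)\le\xi(t)$ for every $t$.
\end{itemize}
Note that $\beta>2$ and $\alpha\beta>1$.

\section{Existence and Uniqueness of the solution}\label{EU}

\begin{theorem}\label{main}
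Under {\rm (A1), (A2)} and {\rm (A3)}, equation \eqref{eq} has exactly one solution $(Y,Z,K)$ in the sense of Definition \ref{def}. It satisfies $Y\in\cS^2$ and, for each $t\in[0,T]$, a.s.,
\begin{equation}\label{rep}
Y(t)=\esssup_{\tau\ge t}\,\E_t\left[\int_t^{\tau}f(t,s,Y(s),Z(t,s))ds+L(\tau)\ind_{\{\tau<T\}}+\xi(t)\ind_{\{\tau=T\}}\right],
\end{equation}
where $\tau$ runs over the stopping times with values in $[t,T]$.
\end{theorem}

\begin{remark}
The proof does not use {\rm (A2-a)}, and it uses the last condition of {\rm (A2-c)} only through $f(0,\cdot,0,0)\in\hH^2$.
\end{remark}

\subsection{Reflected BSDEs with a given driver}
Let $\eta\in L^2(\F_T)$ with $\eta\ge L(T)$, let $h\in\hH^2$ and let $r\in[0,T]$. We say that $(y,z,k)$ solves $R(\eta,h)$ on $[r,T]$ if, on this interval, $y,k\in\cS^2$, $z\in\hH^2$, $k$ is nondecreasing, and
\begin{gather*}
y(u)=\eta+\int_u^Th(s)ds+k(T)-k(u)-\int_u^Tz(s)dW(s),\\
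y\ge L,\qquad\int_r^T(y(s)-L(s))\,dk(s)=0.
\end{gather*}
By \cite[Propositions 5.1 and 2.3]{elkaroui}, for $L$ as in (A3), the problem $R(\eta,h)$ has a unique solution on $[0,T]$ with $k(0)=0$, and
\begin{equation}\label{snell}
y(u)=\esssup_{\tau\ge u}\,\E_u\left[\int_u^\tau h(s)ds+L(\tau)\ind_{\{\tau<T\}}+\eta\ind_{\{\tau=T\}}\right].
\end{equation}
This is the Doob--Meyer decomposition of a Snell envelope. It involves neither a parameter nor a nonlinear driver.

\begin{proposition}\label{prop}
Let $(y,z,k)$ and $(y',z',k')$ solve $R(\eta,h)$ and $R(\eta',h')$ on $[r,T]$, and write $\Delta y:=y-y'$, and so on. For every $\theta>0$ and $u\in[r,T]$,
\begin{equation}\label{key}
e^{\theta u}|\Delta y(u)|^2+\E_u\int_u^Te^{\theta s}|\Delta z(s)|^2ds\le\E_u\left[e^{\theta T}|\Delta\eta|^2+\frac1\theta\int_u^Te^{\theta s}|\Delta h(s)|^2ds\right].
\end{equation}
\end{proposition}

\begin{proof}
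It\^o's formula gives
\begin{align*}
e^{\theta u}|\Delta y(u)|^2+\int_u^Te^{\theta s}|\Delta z|^2ds
={}&e^{\theta T}|\Delta\eta|^2+\int_u^Te^{\theta s}\big(2\Delta y\,\Delta h-\theta|\Delta y|^2\big)ds\\
&+2\int_u^Te^{\theta s}\Delta y\,d\Delta k-2\int_u^Te^{\theta s}\Delta y\,\Delta z\,dW.
\end{align*}
We have $2\Delta y\,\Delta h-\theta|\Delta y|^2\le|\Delta h|^2/\theta$ and $\Delta y\,d\Delta k=-(y-L)dk'-(y'-L)dk\le0$. The stochastic integral is a martingale increment, because $\Delta y\in\cS^2$ and $\Delta z\in\hH^2$. Now apply $\E_u$.
\end{proof}

\subsection{The Volterra equation. Proof of Theorem \ref{main}}
The theorem involves $f(t,s,y,z)$ only for $t\le s$, so we may replace $f(t,s,y,z)$ by $f(t\wedge s,s,y,z)$. The new driver is progressive, since $f(s,s,y,z)=\lim_nf(\lfloor ns\rfloor/n,s,y,z)$ by (A2-c). For all $t,t',s\in[0,T]$ it satisfies
\begin{equation}\label{lip}
|f(t,s,y,z)-f(t',s,y',z')|\le c_1|t-t'|^\alpha+c_f\big(|y-y'|+|z-z'|\big),
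\end{equation}
and $f(0,\cdot,0,0)\in\hH^2$. Fix
\[
\theta:=4c_f^2(1+T),\qquad\|v\|_\theta^2:=\E\int_0^Te^{\theta s}|v(s)|^2ds,
\]
and let $\Ec:=C([0,T];\hH^2)$, a Banach space under $\|g\|_\Ec:=\sup_t\|g(t,\cdot)\|_\theta$.

\medskip
$\bullet$ {\bf The fixed point.} For $g\in\Ec$ and $t\in[0,T]$, let $(\tY^g,Z^g,K^g)(t,\cdot)$ be the solution of $R(\xi(t),g(t,\cdot))$ on $[0,T]$ with $K^g(t,0)=0$. Define
\[
Y^g(s):=\tY^g(s,s),\qquad\Phi(g)(t,s):=f\big(t,s,Y^g(s),Z^g(t,s)\big).
\]

We first check that $\Phi$ maps $\Ec$ into itself. By \eqref{key}, both $\|Z^g(t,\cdot)-Z^g(t',\cdot)\|_\theta^2$ and $\sup_u\E|\tY^g(t,u)-\tY^g(t',u)|^2$ are at most
\[
e^{\theta T}\E|\xi(t)-\xi(t')|^2+\theta^{-1}\|g(t,\cdot)-g(t',\cdot)\|_\theta^2,
\]
which tends to $0$ as $t'\to t$. Hence $Z^g\in\Ec$. Since $\tY^g(t,\cdot)\in\cS^2$, it also follows that the adapted process $Y^g$ is continuous in mean square. So $Y^g$ has a progressive modification, which belongs to $\hH^2$ and is the one used in $\Phi$. Now \eqref{lip} gives $\Phi(g)\in\Ec$.

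Let $g,g'\in\Ec$. For each $t$, inequality \eqref{key} at $u=t$ and at $u=0$ gives
\[
e^{\theta t}\,\E|Y^g(t)-Y^{g'}(t)|^2\le\frac{\|g-g'\|_\Ec^2}{\theta},\qquad
\|Z^g(t,\cdot)-Z^{g'}(t,\cdot)\|_\theta^2\le\frac{\|g-g'\|_\Ec^2}{\theta}.
\]
We integrate the first bound over $[0,T]$ and use \eqref{lip} to get
\[
\|\Phi(g)-\Phi(g')\|_\Ec^2\le\frac{2c_f^2(T+1)}{\theta}\|g-g'\|_\Ec^2=\frac12\|g-g'\|_\Ec^2.
\]
Thus $\Phi$ has a fixed point $g$. Dropping the superscript, we have for every $t$ that
\begin{equation}\label{fix}
X(t):=(\tY,Z,K)(t,\cdot)\ \text{ solves }\ R\big(\xi(t),f(t,\cdot,Y(\cdot),Z(t,\cdot))\big)\ \text{ on }[0,T].
\end{equation}

\medskip
$\bullet$ {\bf Continuity.} Fix $t,t'$ and let $\Delta$ denote the difference between the values at these two parameters. The same process $Y$ appears in both drivers, so \eqref{lip} gives
\begin{equation}\label{dg}
|\Delta g(s)|\le c_1|t-t'|^\alpha+c_f|\Delta Z(s)|,\qquad ds\otimes d\Pf\text{-a.e.}
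\end{equation}
In particular $\theta^{-1}|\Delta g|^2\le C|t-t'|^{2\alpha}+\frac12|\Delta Z|^2$. We insert this in \eqref{key} and move the term in $\Delta Z$ to the left. For every $u$, the result is
\[
|\Delta\tY(u)|^2+\E_u\int_u^T|\Delta Z(s)|^2ds\le\E_u[\Theta],\qquad\Theta:=C\big(|\Delta\xi|^2+|t-t'|^{2\alpha}\big).
\]
Apply Doob's inequality to the first term and the Garsia--Neveu inequality to the second, both with exponent $\beta/2>1$. By (A2-c),
\[
\E\Big[\sup_u|\Delta\tY(u)|^\beta\Big]+\E\Big[\Big(\int_0^T|\Delta Z(s)|^2ds\Big)^{\beta/2}\Big]\le C\,\E[\Theta^{\beta/2}]\le C|t-t'|^{\alpha\beta}.
\]
A bound of the same form holds for $\E[\sup_u|\Delta K(u)|^\beta]$, by \eqref{dg}, the Burkholder--Davis--Gundy inequality and the identity
\[
\Delta K(u)=\Delta\tY(0)-\Delta\tY(u)-\int_0^u\Delta g(s)ds+\int_0^u\Delta Z(s)dW(s).
\]
Regard $X(t)$ as a random element of $C([0,T])\times L^2([0,T])\times C([0,T])$. We have shown that $\E\|X(t)-X(t')\|^\beta\le C|t-t'|^{\alpha\beta}$, and we know that $\E\|X(0)\|^2<\infty$. By Kolmogorov's criterion we may replace $X$ by a continuous modification, and then
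\begin{equation}\label{sup}
\E\Big[\sup_t\|X(t)\|^2\Big]<\infty.
\end{equation}

\medskip
$\bullet$ {\bf Existence and the representation.} Now $\tY$, $K$ and $I(t,u):=\int_0^uZ(t,s)ds$ are jointly continuous. They remain adapted in $u$ because $\Ff$ is augmented. We choose the versions
\[
Y(t):=\tY(t,t),\qquad Z(t,s):=\lim_{n\to\infty}n\big(I(t,s)-I(t,(s-1/n)^+)\big),
\]
with $Z(t,s):=0$ where there is no finite limit. Then $Y$ is continuous and $Z$ is $\B([0,T])\otimes\cP$-measurable. Neither $Y$ nor any $Z(t,\cdot)$ has changed as an element of $\hH^2$, the latter by Lebesgue's differentiation theorem. So \eqref{fix} still holds for every $t$.

Statement \eqref{fix} contains \eqref{acc} and (S), and at $u=t$ it gives \eqref{eq} and (b). The bound \eqref{sup} gives $Y\in\cS^2$ and the integrability required in (a) and (c1). Finally, \eqref{rep} is \eqref{snell} for the problem in \eqref{fix}, at $u=t$.

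\medskip
$\bullet$ {\bf Uniqueness.} Take two solutions and let $\Delta$ now denote their difference. Fix $t$ outside a Lebesgue null set, so that both have $Z(t,\cdot)\in\hH^2$ and $K(t,T)\in L^2(\Pf)$. By \eqref{acc} and (S), each of the two triples $(\tY,Z,K)(t,\cdot)$ solves its own problem $R(\xi(t),f(t,\cdot,Y(\cdot),Z(t,\cdot)))$ on $[t,T]$. Put $\zeta(t):=\E\int_t^Te^{\theta s}|\Delta Z(t,s)|^2ds$. Then \eqref{key} at $u=t$ and \eqref{lip} give
\[
e^{\theta t}\,\E|\Delta Y(t)|^2+\zeta(t)\le\frac{\|\Delta Y\|_\theta^2+\zeta(t)}{2(1+T)}.
\]
Integrating in $t$, we find that the finite number $\|\Delta Y\|_\theta^2+\int_0^T\zeta(t)dt$ is at most half of itself. So $\Delta Y=0$, and $\Delta Z=0$ a.e.\ on $\{t\le s\}$. For a.e.\ $t$ the two drivers therefore coincide on $[t,T]$. Then \eqref{key} gives $\Delta\tY(t,\cdot)=0$, and \eqref{acc} shows that the increments of $K(t,\cdot)$ on $[t,T]$ coincide. By joint continuity they coincide for all $t$, a.s. \qed

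\section{On the Skorohod flatness condition}\label{SK}
In place of (S), the definition in \cite[Section 2]{AD} displays the following condition.
\begin{itemize}
\item[(c2)] For $0\le a<b\le T$, a.s.: if $Y>L$ on $[a,b]$, then $K(u,a)=K(u,b)$ for $u\in[a,b]$.
\end{itemize}
We determine which assertions of the theorem hold with this definition.

\begin{proposition}\label{literal}
Under {\rm (A1), (A2)} and {\rm (A3)} there is a triple satisfying \eqref{eq}, {\rm (a), (b), (c1)} and {\rm (c2)}. For some such data its first component is not unique, and for some such data no triple of this kind satisfies \eqref{rep}.
\end{proposition}

\begin{proof}
$\bullet$ {\bf Uniqueness fails.} Let $T=2$ and $f=\xi=L=0$. The conditions are met by the zero triple, and also by
\[
Y(t)=(1-t)^+,\qquad Z=0,\qquad K(t,u)=(1-t)^+(u-1)^+.
\]

$\bullet$ {\bf The representation fails.} Let $T=2$, $f=0$, $\xi(t)=2t$ and $L(u)=u(2-u)$. The right-hand side of \eqref{rep} equals $\max(2t,1)$, which exceeds $L(t)$ for every $t$. If $Y$ were this function, (c2) with $[a,b]=[0,2]$ would force $K=0$. Taking expectations in \eqref{eq} would then give $Y(t)=2t$ for a.e.\ $t$, a contradiction.

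\medskip
$\bullet$ {\bf Existence holds.} Repeat the construction of Section \ref{EU} with two changes. Replace $R(\eta,h)$ by the equation with $k=0$ and no obstacle, which is solved by martingale representation and also satisfies \eqref{key}. Replace the diagonal by $Y^g(s):=\max(L(s),\tY^g(s,s))$. The map $x\mapsto\max(L(s),x)$ is $1$-Lipschitz and $|\max(L(s),x)|\le L^+(s)+|x|$, so the estimates are unchanged. We obtain a jointly continuous $\tY$, a process $Z\in\Lf^2$, and $Y\in\cS^2$ given by $Y(t)=\max(L(t),\tY(t,t))$. Set
\[
K(t,u):=\big(L(t)-\tY(t,t)\big)^+\,\frac{(u-t)^+}{T-t}\quad\text{for }t<T,\qquad K(T,\cdot):=0.
\]
Then \eqref{eq}, (a) and (b) hold. So does (c1), where continuity at $t=T$ follows from $\tY(T,T)=\xi(T)\ge L(T)$. Finally $K(u,\cdot)=0$ whenever $Y(u)>L(u)$, which gives (c2).
\end{proof}

\begin{remark}
In the second example, $(Y,Z,K)=(2t,0,0)$ satisfies \eqref{eq}, {\rm (a), (b)} and {\rm (c1)} but not \eqref{rep}, and its $K$ is flat everywhere. So no other reading of {\rm (c2)} as a flatness condition would give \eqref{rep}. The obstacle has to be imposed off the diagonal as well, as it is in {\rm (S)}.
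\end{remark}

\end{document}
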